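# An Inexact Augmented Lagrangian Method for Discriminative Projection Avoids Strict Saddles from Almost Every Start under Suitable Parameter Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discriminative projection and representation-based classification (DPRC) method of Deng, Peng, and Zhu learns a projection by an inexact augmented Lagrangian method (ALM), with proximal alternating minimization (PAM) as inner solver. Their theorem states that, if the iterates are bounded, then every accumulation point is first-order critical. We show that the iterates are always bounded, and we obtain second-order criticality without Hessians or injected noise. The second-order results assume exact PAM sweeps with a constant proximal parameter, a sufficiently large multiplier box, and a sufficiently large initial penalty. Suppose that the penalty is raised at every iteration, the tolerances decrease slowly, and the inner stopping test is evaluated at prescribed intervals. Then, for all data, the whole primal-dual sequence converges, and its limit is second-order critical for almost every primal-dual start. If the Hessian index is constant on each component of the critical set, the original penalty rule and stopping test can be kept: with rapidly decreasing tolerances, almost every start yields only second-order critical accumulation points. For almost every symmetric matrix in the scatter term, this index condition holds and these points are local minimizers.

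**Key words.** discriminative projection, augmented Lagrangian method, proximal alternating minimization, strict saddle, second-order critical point

**AMS subject classifications.** 65K10, 90C26, 90C30

## 1. Introduction and related works

Representation-based classifiers [22] work best when the samples of each class lie near a subspace. To promote this structure, Deng, Peng, and Zhu [8] first learn a discriminative projection. They solve the resulting nonconvex problem by a safeguarded inexact ALM [1] with PAM [2] as inner solver, following [6, 23].

Their main result [8, Theorem 4.7] assumes bounded iterates and gives first-order criticality of the accumulation points. It does not give convergence of the sequence, and it does not exclude saddle points. The latter matters: the scatter term alone, for an $r\times r$ matrix with simple eigenvalues, has $\binom rd$ critical $d$-dimensional subspaces, and only one of them is second-order critical.

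The first-order theory has been developed further. Kanzow and Krüger [13] bound the multipliers of the safeguarded ALM under a weak constraint qualification. Whole-sequence convergence under the Kurdyka–Łojasiewicz property is known for proximal and linearized variants [5, 17, 24]. Second-order critical points can be reached by solving the subproblems to approximate second-order stationarity [3, 10], which the method of [8] does not attempt.

Another approach uses random initialization alone. It covers gradient methods [14], PAM on a fixed objective [15], and fixed-penalty primal-dual iterations for linear constraints [11, 16]. Muşat and Boumal treat varying step sizes [20] and a line search modified so that its step eventually becomes constant [19]. These are the closest results to ours. They apply center-stable manifold arguments to one map or to a prescribed sequence of maps.

The inexact ALM is not of this form. Its inner iteration counts and penalties depend on the start and need not stabilize, so uncountably many sequences of maps are possible. The penalty may also diverge, and then the expansion per sweep near a saddle vanishes. We know of no earlier saddle avoidance theorem for a noise-free ALM with a first-order inner stopping test and possibly unbounded penalties.

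Our contributions are as follows.

1. We remove the boundedness hypothesis of [8, Theorem 4.7], for every inner solver and all parameter values (Theorem 4.2).
2. For all data, we prove whole-sequence convergence, with a second-order critical limit for almost every start (Theorem 4.12(i)). This requires exact sweeps, a large box and initial penalty (Assumption 4.1), and the explicit rule (R3), which changes when the penalty is raised and when the inner test is evaluated.
3. Under Assumption 4.1, an index condition, and a possibly larger initial penalty, we prove second-order criticality for almost every start with the penalty rule and stopping test of [8], provided the tolerances decrease rapidly. Arbitrary vanishing tolerances are allowed if the test is evaluated less often. For almost every scatter matrix the index condition holds and the accumulation points are local minimizers (Theorem 4.12(ii), (iii)).

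The proof bounds the measure of the set of states that follow a given finite schedule near a saddle, and then sums over all schedules. Several ingredients are borrowed: the Ostrowski–Reich argument for Gauss–Seidel iterations, inertia theory [21], quadratic forms for dichotomies [7], the pullback of null sets [14, 19], and the Łojasiewicz method for perturbed gradient systems [12].

**1.1. Notations.** We write $\|\cdot\|$ for the Frobenius norm of a matrix or tuple of matrices, and for the induced norm of an operator. The spectral norm is $\|\cdot\|_2$, and the largest absolute entry is $\|\cdot\|_\infty$. The symbols $\operatorname{grad}$ and $\operatorname{Hess}$ refer to the induced metric on a submanifold. A set is *null* if it has Lebesgue measure zero in every chart. Positive constants $C,c$ may change from line to line.

**1.2. Organization.** Section 2 describes the model and section 3 the method. Section 4 proves the convergence results, and section 5 concludes.

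## 2. The discriminative projection model

The *data* are a matrix $X\in\mathbb R^{r\times n}$, a symmetric $S\in\mathbb R^{r\times r}$, a number $\eta>0$, an integer $1\le d<r$, and a linear subspace $\mathcal W\subset\mathbb R^{n\times n}$. The problem is

$$
\begin{cases}\min & \Phi(H,Z,P):=\|H-HZ\|^2+\eta\|Z\|^2+\operatorname{tr}(P^TSP)\\ \text{s.t.} & P^TP=I_d,\quad P^TX=H,\quad Z\in\mathcal W.\end{cases}\tag{2.1}
$$

Problem (3.5) of [8], where the trace is implicit, has $\mathcal W=\{Z\mid\operatorname{diag}(Z)=0\}$ and $S=S_b-\nu S_w$, a combination of the between-class and within-class scatter matrices.

Let $\mathcal M=\{J\in\mathbb R^{r\times d}\mid J^TJ=I_d\}$ and $\mathcal Y=\mathcal W\times\mathcal M$. We identify the feasible set with $\mathcal Y$, so that (2.1) is the minimization of

$$F(y):=\Phi(J^TX,Z,J),\qquad y=(Z,J)\in\mathcal Y.$$

**Definition 2.1.** The points of $\mathcal C:=\{y\mid\operatorname{grad}F(y)=0\}$ are *first-order critical*. The *index* of $y\in\mathcal C$ is the number of negative eigenvalues of $\operatorname{Hess}F(y)$. The point is *second-order critical* if its index is zero, and a *strict saddle* otherwise.

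These notions of criticality are the KKT conditions and the usual second-order necessary condition for (2.1).

**Proposition 2.2.**

(i) *The set $\mathcal C$ is compact and has finitely many connected components.*

(ii) *Fix all data except $S$. For almost every symmetric $S$, the set $\mathcal C$ is a finite union of orbits $\{(Z,JO)\mid O^TO=I_d\}$, the index is constant on each orbit, and every second-order critical point is a local minimizer, strict modulo its orbit.*

*Proof.* (i) We have

$$\langle\nabla_Z\Phi,Z\rangle=2\|HZ\|^2-2\langle H,HZ\rangle+2\eta\|Z\|^2\ge2\eta\|Z\|^2-\tfrac12\|H\|^2.\tag{2.2}$$

Hence $\mathcal C$ is bounded. It is closed and semialgebraic, and semialgebraic sets have finitely many components [4].

(ii) The function $F$ factors through the submersion $(Z,J)\mapsto(Z,\Pi)$, $\Pi=JJ^T$. Here $\Pi$ ranges over the compact manifold of rank-$d$ orthogonal projectors. Call the quotient function $\bar F$. It is a strongly convex quadratic in $Z$, so $\min_Z\bar F=f(\Pi)+\langle S,\Pi\rangle$ with $f$ smooth and independent of $S$.

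A smooth function on a Euclidean submanifold has only nondegenerate critical points after almost every linear perturbation [9, section 1.7]. The Hessian of $\min_Z\bar F$ is the Schur complement of the positive definite $Z$-block of the Hessian of $\bar F$. Thus, for almost every $S$, the function $\bar F$ has finitely many critical points, all nondegenerate. Pulling back by a submersion preserves criticality and the index. ∎

## 3. Optimization method

**3.1. The inexact ALM.** Let $W=(H,Z,P,J)$ range over $\mathcal N=\mathbb R^{d\times n}\times\mathcal W\times\mathbb R^{r\times d}\times\mathcal M$, and put

$$R(W)=(P^TX-H,\;P-J),\qquad L_\rho(W;\Lambda)=\Phi+\langle\Lambda,R\rangle+\tfrac\rho2\|R\|^2.$$

The map $W\mapsto(y,R)$, with $y=(Z,J)$, is a diffeomorphism. We denote its inverse by $\Psi$. With $\lambda:=\Lambda+\rho R(W)$, the gradient of $L_\rho$ on $\mathcal N$ is

$$g(W,\lambda):=\operatorname{grad}\Phi(W)+DR(W)^*\lambda.$$

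Two of its components are

$$g_H=2H(I-Z)(I-Z)^T-\lambda_1,\qquad g_P=2SP+X\lambda_1^T+\lambda_2.\tag{3.1}$$

In particular, $DR(W)^*$ is injective, uniformly in $W$. The operator $E(y):=D_y\Psi(y,0)$ maps $T_y\mathcal Y$ onto $\ker DR$. Therefore

$$\operatorname{grad}F(y)=E(y)^*g(\Psi(y,0),\lambda)\quad\text{for every }\lambda,\tag{3.2}$$

and, for $(W,\lambda)$ in a bounded set,

$$\|\operatorname{grad}F(y)\|\le C(\|g(W,\lambda)\|+\|R(W)\|).\tag{3.3}$$

**Algorithm 3.1** (inexact ALM).

*Input:* a start $(W^0,\Lambda^0)$ with $W^0\in\mathcal N$, a compact box $\mathcal B$, $\rho_0>0$, $\mu>1$, $\tau\in(0,1)$, and tolerances $0<\epsilon_k\le\bar\epsilon$ with $\epsilon_k\to0$. For $k=0,1,\dots$:

- s1. Let $\bar\Lambda^k$ be the projection of $\Lambda^k$ onto $\mathcal B$, and let $\ell=L_{\rho_k}(\cdot;\bar\Lambda^k)/\rho_k$. Find $W^{k+1}\in\mathcal N$ and $A$ such that $A-\nabla\ell(W^{k+1})$ is normal to $\mathcal N$ and $\|A\|_\infty\le\epsilon_k/\rho_k$.
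- s2. Set $\Lambda^{k+1}=\bar\Lambda^k+\rho_kR(W^{k+1})$.
- s3. If $\|R(W^{k+1})\|_\infty>\tau\|R(W^k)\|_\infty$, set $\rho_{k+1}=\mu\rho_k$. Otherwise choose $\rho_{k+1}\in\{\rho_k,\mu\rho_k\}$.

Algorithm 4.1 of [8] is the case in which the penalty is kept exactly when both blocks of $R$ contract by $\tau$. As in the convergence proof there, the subproblem uses the projected multiplier and the outer iteration is not terminated. Projecting $A$ onto the tangent space gives

$$\|g(W^{k+1},\Lambda^{k+1})\|\le c_0\epsilon_k,\qquad c_0:=(dn+n^2+2rd)^{1/2}.\tag{3.4}$$

**3.2. The PAM method for the subproblem.** Fix $s>0$. A *sweep* $W\mapsto W^+$ updates the four blocks in order. Each block is replaced by a minimizer, over its factor of $\mathcal N$, of $\ell$ plus $s/2$ times the squared distance to its old value.

Let $W^{(i)}$ be the point after $i$ updates, and let $\Delta=W^+-W$. Define, as in [8, (4.7)],

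$$A_i=\nabla_i\ell(W^+)-\nabla_i\ell(W^{(i)})-s\Delta_i,\qquad i=1,\dots,4.\tag{3.5}$$

The optimality conditions show that $A-\nabla\ell(W^+)$ is normal to $\mathcal N$.

**Algorithm 3.2** (PAM, loop $k$).

*Input:* $W^{k,0}=W^k$ and an integer $m_k\ge1$.

- s1. Perform $m_k$ sweeps.
- s2. If the last sweep has $\|A\|_\infty\le\epsilon_k/\rho_k$, return the current point. Otherwise go to s1.

The choice $m_k=1$ is Algorithm 4.2 of [8]. We write $N_k$ for the number of sweeps in loop $k$, and $W^{k,j}$, $0\le j\le N_k$, for its iterates.

Suppose that $\rho\ge4\|S\|_2$. Then the first three block problems are strongly convex quadratics, and $J^+$ is a polar factor of $P^++\Lambda_2/\rho+sJ$. Using $\|P\|^2\le3d+\frac32\|R\|^2$ for the second inequality, we have

$$L_\rho(W^+;\Lambda)\le L_\rho(W;\Lambda)-\tfrac{s\rho}2\|\Delta\|^2,\tag{3.6}$$

$$L_\rho(W;\Lambda)\ge\eta\|Z\|^2+\tfrac\rho8\|R\|^2-\|\Lambda\|\|R\|-3d\|S\|_2.\tag{3.7}$$

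Thus the iterates of a loop are bounded, $\Delta$ and $A$ tend to zero, and the loop terminates.

## 4. The convergence

### 4.1. Boundedness and first-order criticality

**Lemma 4.1.** *There is $M_*$, depending only on the data and $\bar\epsilon$, with the following property. If $\rho\ge\max\{1,4\|S\|_2,\|\Lambda\|\}$, $\lambda=\Lambda+\rho R(W)$, and $\|g(W,\lambda)\|\le c_0\bar\epsilon$, then $\|W\|+\|\lambda\|\le M_*$.*

*Proof.* By (3.1),

$$\langle g_H,H\rangle+\langle g_P,P\rangle=2\|H-HZ\|^2+2\langle SP,P\rangle+\langle\lambda_1,R_1\rangle+\langle\lambda_2,P\rangle.$$

Insert $\lambda=\Lambda+\rho R$, divide by $\rho$, and use $H=P^TX-R_1$. This gives

$$\|R_1\|^2-\|R_1\|+\tfrac12\|P\|^2-(1+\sqrt d)\|P\|\le c_0\bar\epsilon\,\big(\|R_1\|+(1+\|X\|_2)\|P\|\big).$$

Hence $R_1$, $P$, and $H$ are bounded. Then (2.2) bounds $Z$, and (3.1) bounds $\lambda$. ∎

**Theorem 4.2.** *For all data, every sequence $(W^k,\Lambda^k)$ generated by Algorithm 3.1 is bounded and satisfies $\sum_k\|R(W^k)\|<\infty$. Every accumulation point of $W^k$ is feasible and first-order critical.*

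*Proof.* If $\rho_k\to\infty$, then Lemma 4.1 applies for large $k$, by (3.4). Otherwise s3 gives $R(W^k)\to0$. This bounds $P^k$ and $H^k$, and then (2.2), (3.1), and (3.4) bound $Z^k$ and $\Lambda^k$.

By s2 we now have $\|R(W^{k+1})\|_\infty\le C/\rho_k$. Over the indices at which the penalty is raised, these bounds have a geometric sum. At every other index the residual contracts by $\tau$. Therefore

$$(1-\tau)\sum_{k\ge1}\|R(W^k)\|_\infty\le\tau\|R(W^0)\|_\infty+C.$$

Criticality follows from (3.3) and (3.4). ∎

The remaining results use the following choice of parameters.

**Assumption 4.1.** A number $M\ge M_*$ is fixed, the box $\mathcal B$ contains $\{\Lambda\mid\|\Lambda\|\le M\}$, and $\rho_0\ge\max\{1,4\|S\|_2,M\}$. The start lies in $\mathcal N\times\{\|\Lambda\|\le M\}$, and the subproblems are solved by Algorithm 3.2.

"Almost every start" refers to this product set. By Lemma 4.1 and induction, $\bar\Lambda^k=\Lambda^k$ for all $k$, and

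$$\|W^k\|\le M,\qquad\|\Lambda^k\|\le M,\qquad\rho_k\|R(W^k)\|\le2\mu M\qquad(k\ge1).\tag{4.1}$$

Unless stated otherwise, constants now depend on the data and on $\bar\epsilon,s,\mu,M$, but not on $\rho_0$, $k$, or the start. By (4.1), (3.6), and (3.7), we have $|L_{\rho_k}|\le C$ at all iterates of loops $k\ge1$. Their components $y$ lie in a fixed compact set $\mathcal Y_0\subset\mathcal Y$, which we enlarge to contain a neighborhood of $\mathcal C$.

Let $\beta_k$ be a prescribed positive sequence tending to zero. We consider three rules.

- **(R1)** $m_k=1$ and $\epsilon_{k+1}\le\beta_k\epsilon_k/\rho_k$.
- **(R2)** $m_k=\lceil\rho_k/\beta_k\rceil$, with no further condition on the tolerances.
- **(R3)** $\rho_k=\rho_0\mu^k$, $m_k=\lceil(k+1)\rho_k\rceil$, and $\epsilon_k\ge\rho_k^{-1/4}$ for large $k$.

For example, $m_k=1$ and $\epsilon_k=\mu^{-k^2}$ satisfy (R1), because $\rho_k\le\rho_0\mu^k$. Rule (R3) is a special case of (R2).

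### 4.2. The structure of a sweep

Write $h=1/\rho$ and $h_k=1/\rho_k$. For small $h$, a sweep splits into a slow descent step for $F$ and a fast contraction.

**Lemma 4.3.** *There are smooth maps $\sigma,V$ and smooth operator-valued maps $B,\Theta,G$ on $\mathcal Y$ such that*

$$\|\Theta(y)\|<1,\qquad V=-G^{-1}\operatorname{grad}F,\qquad\langle G(y)\xi,\xi\rangle\ge s\|\xi\|^2\quad(\xi\in T_y\mathcal Y),$$

*and the following holds. Put $e=\lambda-\sigma(y)$ and $\bar e=(1+2\mu)M+\max_{\mathcal Y_0}\|\sigma\|$. There is $\bar h\in(0,1]$ such that, whenever*

$$y\in\mathcal Y_0,\qquad\|e\|\le\bar e,\qquad\|\Lambda\|\le M,\qquad0<h\le\bar h,\tag{4.2}$$

*the sweep is single-valued, $\|R\|+\|\Delta\|\le Ch$, and*

$$y^+=y+h\big(V(y)+B(y)e\big)+h^2U_1,\qquad e^+=\Theta(y)e+hU_2.\tag{4.3}$$

*The remainders $U_1,U_2$ are bounded and Lipschitz in $(y,e,\Lambda)$, uniformly in $h$.*

*Proof.* Regard $(y,\lambda,\Lambda,h)$ as independent variables, with $W=\Psi(y,h(\lambda-\Lambda))$ and $\ell=h(\Phi+\langle\Lambda,R\rangle)+\frac12\|R\|^2$. At $h=0$ the point $W$ is feasible and the sweep fixes it. The three linear systems are then nonsingular, and the polar factor is taken at the full-rank matrix $(1+s)J$. Hence, for $(y,\lambda,\Lambda)$ near any compact set and $|h|$ small, the sweep is smooth and $\Delta=hw$ with $w$ smooth.

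Let $D=(D_1,\dots,D_4)$ be the differential of $R$ on the tangent space at $\Psi(y,0)$. We have

$$R(W^{(i)})+h\Lambda=h\lambda+h\sum_{l\le i}D_lw_l+O(h^2).$$

Divide the block optimality conditions by $h$ and let $h\to0$. At $h=0$ we obtain

$$\Gamma w=-(\operatorname{grad}\Phi+D^*\lambda),\qquad(\Gamma w)_i:=sw_i+\sum_{l\le i}D_i^*D_lw_l.$$

For every tangent vector $u$,

$$2\langle\Gamma u,u\rangle=2s\|u\|^2+\|Du\|^2+\sum_i\|D_iu_i\|^2.\tag{4.4}$$

Since $D^*$ is injective, both $\Gamma$ and $D\Gamma^{-1}D^*$ are invertible. Define

$$\sigma=-(D\Gamma^{-1}D^*)^{-1}D\Gamma^{-1}\operatorname{grad}\Phi,\qquad v=-\Gamma^{-1}(\operatorname{grad}\Phi+D^*\sigma).$$

Then $Dv=0$, so $v=EV$, where $V$ is the $(Z,J)$-part of $v$. By (3.2), $GV=-\operatorname{grad}F$ with $G=E^*\Gamma E$. The bound on $G$ follows from (4.4) and $\|E\xi\|\ge\|\xi\|$.

At $h=0$ we have $w=v-\Gamma^{-1}D^*e$. Moreover, $\lambda^+=\lambda+(R(W+hw)-R(W))/h$ is smooth and equals $\lambda+Dw$ at $h=0$. Taylor's formula in $h$ now gives (4.3), where $B$ is the $(Z,J)$-part of $-\Gamma^{-1}D^*$ and $\Theta=I-D\Gamma^{-1}D^*$.

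Finally, for $e\ne0$ and $u=\Gamma^{-1}D^*e$, identity (4.4) yields

$$\|\Theta e\|^2=\|e\|^2-2\langle\Gamma u,u\rangle+\|Du\|^2\le\|e\|^2-2s\|u\|^2<\|e\|^2.\qquad∎$$

A *schedule* is a list $(\rho_k,N_k)_{k_0\le k\le k_1}$ with $N_k\ge1$ and $\rho_{k+1}\in\{\rho_k,\mu\rho_k\}$. A *path* with this schedule starts from some $(W,\Lambda)$ and, for each $k$, performs $N_k$ sweeps followed by $\Lambda\leftarrow\Lambda+\rho_kR(W)$, regardless of any test. It is *admissible* if (4.2) holds before and after every sweep.

Fix $\theta_0\in(0,1)$ bounding $\|\Theta\|$ on $\mathcal Y_0$. Decrease $\bar h$ so that (4.3) preserves $\|e\|\le\bar e$. By (4.1), the loops of a run with $k\ge1$ and $h_k\le\bar h$ then form admissible paths. On every admissible path,

$$\|e^{k,j}\|\le C(\theta_0^j+h_k).\tag{4.5}$$

**Lemma 4.4.** *Let $g$ and $g^+$ be the gradients before and after a sweep satisfying (4.2). If $\bar h$ is small enough, the quantities $\|g^+\|$, $\rho\|\Delta\|$, and $\rho\|A\|_\infty$ are bounded by constant multiples of one another. Moreover,*

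$$\|g\|\le C\rho\|\Delta\|,\qquad\|g\|\le C(\|\operatorname{grad}F(y)\|+\|e\|+h).\tag{4.6}$$

*Proof.* The gradient of $\ell$ is Lipschitz on bounded sets, uniformly in $h$. Thus (3.5) gives $\|A_i+s\Delta_i\|\le C\sum_{l>i}\|\Delta_l\|$, and back substitution shows that $\|A\|$ and $\|\Delta\|$ are comparable.

The tangential part of $A$ is $hg^+$. Since $A_2=-s\Delta_2\in\mathcal W$, the normal part of $A$ is that of $-s\Delta_4$, which is $O(\|\Delta\|^2)=O(h\|\Delta\|)$. This proves the first assertion.

The first bound in (4.6) follows from $h\|g-g^+\|\le C\|\Delta\|$. The second follows from $g(\Psi(y,0),\sigma(y))=-\Gamma EV$. ∎

**Lemma 4.5.** *Under Assumption 4.1, for every $k$ and every null set $\mathcal Z$, the starts for which $(W^k,\Lambda^k)\in\mathcal Z$ form a null set.*

*Proof.* There are countably many finite schedules beginning with $\rho_0$. It therefore suffices to show that each elementary update of $(W,\Lambda)$ is single-valued off a null set and pulls null sets back to null sets.

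The multiplier update is a diffeomorphism. So are the updates of $H$, $Z$, and $P$, since each is an invertible affine map of its block that depends smoothly on the other variables.

The last update is $J^+=\operatorname{polar}(Y)$ with $Y=P+h\Lambda_2+sJ$. It is analytic off the null set where $\operatorname{rank}Y<d$. Its differential is invertible exactly when $D\operatorname{polar}(Y)$ is injective on $T_J\mathcal M$.

Use $Y$ instead of $P$ as a coordinate. The Gram determinant of this restriction is analytic on $\{\operatorname{rank}Y=d\}\times\mathcal M$, which is connected because $d<r$. It equals one at $Y=J$, so it is nonzero almost everywhere. The inverse function theorem completes the proof. ∎

**Lemma 4.6.** *Suppose that Assumption 4.1 and either (R1) or (R2) hold. Fix $N_*\ge2$, and call loop $k$ short if $N_k<N_*$ and long otherwise. For almost every start, a run with $h_k\le\bar h$ eventually has only finitely many pairs of consecutive short loops.*

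*Proof.* Under (R2), $N_k\to\infty$. Assume (R1), let $k$ be large, and let $C_*$ denote constants that may depend on $N_*$. Let $g_k^{\rm in}$ and $g_k^{\rm out}$ be the gradient norms at the two ends of loop $k$. Put $b_k=\rho_k\|R(W^{k+1})\|$ and $\omega_k=g_k^{\rm out}+b_k$.

Between loops $k$ and $k+1$, the gradient changes by $\rho_{k+1}DR^*R(W^{k+1})$. Hence

$$b_k\le C(g_k^{\rm out}+g_{k+1}^{\rm in}),\qquad g_k^{\rm out}\le g_{k+1}^{\rm in}+Cb_k.$$

If loop $k+1$ is short, applying Lemma 4.4 backward through it gives

$$g_{k+1}^{\rm in}+\rho_{k+1}\|W^{k+2}-W^{k+1}\|\le C_*g_{k+1}^{\rm out}.$$

In particular, $b_k\le b_{k+1}+C_*g_{k+1}^{\rm out}$. Together with (3.4), these estimates show that

$$\text{loop }k+1\text{ short}\quad\Longrightarrow\quad\omega_k\le C_*\omega_{k+1}\ \text{ and }\ \omega_k\le C_*\epsilon_k.\tag{4.7}$$

If loops $k+1$ and $k+2$ are both short, then $g_k^{\rm out}\le C_*^2\epsilon_{k+1}\le C_*^2\beta_k\epsilon_k$. On the other hand, if $N_k\ge2$, the test failed after sweep $N_k-1$, and Lemma 4.4 gives $g_k^{\rm out}\ge c\epsilon_k$. So there is $k'$ such that, for $k\ge k'$, two short loops $k+1,k+2$ force $N_k=1$.

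Suppose that there are infinitely many short pairs. Backward induction shows that every loop $k\ge k'$ is short. Then (4.7) gives $\omega_{k'}\le C_*^{k-k'+1}\epsilon_k\to0$, because $\epsilon_{k+1}/\epsilon_k\to0$. Thus $R(W^{k'+1})=0$. By Lemma 4.5, this happens only for a null set of starts. ∎

### 4.3. Runs that stay near strict saddles

In this subsection, $K\subset\mathcal C$ is a nonempty compact set on which the index is a positive constant. Constants may depend on $K$. We extend $V$ smoothly to $\mathcal W\times\mathbb R^{r\times d}$ so that, near $\mathcal Y$, it factors through the nearest-point projection onto $\mathcal Y$.

**Lemma 4.7.** *There are $\gamma>0$ and a smooth field $Q(y)$ of self-adjoint operators near $K$ such that $q(y,\xi):=\langle Q(y)\xi,\xi\rangle$ satisfies*

$$2\langle Q(y)\xi,DV(y)\xi\rangle\ge2\gamma q(y,\xi)+\|\xi\|^2\quad\text{for all }\xi.\tag{4.8}$$

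*For each $y\in K$, some $\xi\in T_y\mathcal Y$ has $q(y,\xi)>0$.*

*Proof.* At $y\in K$, the operator $DV(y)$ vanishes on the normal space. On the tangent space it equals $-G^{-1}\mathcal H$, where $\mathcal H=\operatorname{Hess}F(y)$.

If $\mathcal Hx=-zGx$ with $x\ne0$ complex, then $z\,x^*Gx$ is real and $\operatorname{Re}x^*Gx>0$. So there is no nonzero purely imaginary eigenvalue. The zero eigenvalue is semisimple, since $u=G^{-1}\mathcal Hx\in\ker\mathcal H$ implies $\langle Gu,u\rangle=0$. Both facts persist along the segment from $G$ to $I$. Hence the number of eigenvalues with positive real part equals the index.

The index is constant and $K$ is compact, so these real parts are at least $2\gamma$ for some $\gamma>0$. Thus $\mathcal A=DV(y)-\gamma I$ has no imaginary eigenvalue. Solving Lyapunov equations on its stable and unstable subspaces gives $Q$ with $Q\mathcal A+\mathcal A^*Q\succ I$. This inequality is open in $y$ and convex in $Q$, so a partition of unity gives (4.8).

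Finally, take $\xi\ne0$ in the unstable subspace of $\mathcal A$, which lies in $T_y\mathcal Y$. The function $q(y,\exp(t\mathcal A)\xi)$ is strictly increasing and tends to zero as $t\to-\infty$. Hence $q(y,\xi)>0$. ∎

The next estimate is uniform in the penalties and in the number of multiplier updates.

**Proposition 4.8.** *There are $\delta,h_K,\kappa,C_K>0$ and $N_*\ge2$ with the following property. Take two admissible paths with the same schedule, such that $h_{k_0}\le h_K$ and no two consecutive loops have fewer than $N_*$ sweeps. Suppose that*

(a) *all their $y$-iterates lie within $\delta$ of $K$;*

(b) *they start with the same $R$ and $\Lambda$, and $\xi_0=y_0-y_0'$ satisfies $\|\xi_0\|\le\delta$ and $q(y_0,\xi_0)\ge0$;*

(c) *both gradients after the last sweep have norm at most $\varepsilon$.*

*Then*

$$\|\xi_0\|\le C_K\,\varepsilon\,\exp\Big(-\kappa\sum_{k=k_0}^{k_1}h_kN_k\Big).$$

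*Proof.* We first fix a small $\zeta>0$, and then take $\chi:=\delta+h_K+1/N_*$ small in terms of $\zeta$, with $h_K\le\min\{\zeta,\bar h\}$. The constants $C$ do not depend on these choices.

Number the sweeps consecutively by $t=0,\dots,T-1$, and mark the second path by primes. Put

$$\xi_t=y_t-y_t',\qquad x_t=\|\xi_t\|,\qquad x_t^*=\max_{i\le t}x_i.$$

We write $x^*$ for the value at the current time. The *duration* of a set of sweeps is the sum of their values of $h$.

*Step 1: the fast variables.* Let

$$a_{k,j}=h_k\|e^{k,j}-e'^{k,j}\|,\qquad\alpha_k=a_{k,N_k},\qquad z_k=h_k\|\Lambda^k-\Lambda'^k\|.$$

Fix $\theta\in(\theta_0,1)$. For small $h_K$, (4.3) and (4.5) give

$$a_{k,j+1}\le\theta a_{k,j}+Ch_k(\theta_0^j+h_k)x^*+Ch_kz_k.$$

Consequently,

$$a_{k,j}\le\theta^j(a_{k,0}+Ch_kx^*)+Ch_k(h_kx^*+z_k).\tag{4.9}$$

Between two loops we have

$$\Lambda^{k+1}=\sigma(y)+e^{k,N_k},\qquad h_{k+1}e^{k+1,0}=h_{k+1}e^{k,N_k}+h_k(\Lambda^{k+1}-\Lambda^k).$$

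Therefore

$$z_{k+1}\le\alpha_k+Ch_kx^*,\qquad a_{k+1,0}\le2\alpha_k+z_k+Ch_kx^*.\tag{4.10}$$

By (b), $z_{k_0}=0$ and $a_{k_0,0}\le Ch_{k_0}x_0$. Set $\alpha_k=0$ for $k<k_0$. Since $h_k\le h_{k-1}\le\mu h_k$, we obtain

$$\alpha_k\le(2\theta^{N_k}+Ch_K)\alpha_{k-1}+\theta^{N_k}\alpha_{k-2}+Ch_kx^*.$$

For a long loop, the two coefficients sum to at most $\omega:=3\theta^{N_*}+Ch_K$. A short loop is the first loop or follows a long one. Substituting the estimate for its predecessor gives

$$\alpha_k\le(3\omega+\theta)\max\{\alpha_{k-2},\alpha_{k-3}\}+Ch_kx^*.$$

Put $\vartheta=\theta^{1/4}$, and take $\chi$ so small that $3\omega+\theta\le\vartheta^3$. In both cases,

$$\alpha_k\le\vartheta^3\max_{1\le l\le3}\alpha_{k-l}+Ch_kx^*.$$

Induction gives $\alpha_k\le C\tilde h_kx^*$, where $\tilde h_k:=\sum_{i=k_0}^k\vartheta^{k-i}h_i\le Ch_K$. By (4.9) and (4.10),

$$a_{k,j}\le C(\theta^j\tilde h_k+h_kh_K)x^*,\qquad z_k\le Ch_Kx^*.\tag{4.11}$$

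*Step 2: the slow variable.* If sweep $t$ starts from iterate $(k,j)$, put $w_t=\theta^j\tilde h_k+h_k(h_K+\delta)$. By (a), $\|V\|\le C\delta$ on both paths. Equations (4.3), (4.5), and (4.11) give

$$
\begin{gathered}
\xi_{t+1}=\xi_t+h_kDV(y_t)\xi_t+u_t,\\
\|u_t\|\le C(w_t+h_kx_t)x_t^*,\qquad\|y_{t+1}-y_t\|\le Cw_t.
\end{gathered}\tag{4.12}
$$

Let $\mathcal I$ be an interval of sweeps of duration at most one. The values $h_k$ of the long loops contained in $\mathcal I$ sum to at most $1/N_*$. A short loop has no larger $h_k$ than its long predecessor. Allowing for the two end loops, the sums over all loops meeting $\mathcal I$ satisfy

$$\sum h_k\le3h_K+2/N_*,\qquad\sum\tilde h_k\le C\Big(h_K+\sum h_k\Big).$$

Thus

$$\sum_{t\in\mathcal I}w_t\le C\chi.\tag{4.13}$$

*Step 3: expansion.* If $q(y_t,\xi_t)\ge0$, then (4.8), Taylor's formula, and $\|V\|\le C\delta$ imply

$$x_t\le C\|DV(y_t)\xi_t\|\le C_1(\delta+x_t^2)\tag{4.14}$$

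with a constant $C_1\ge1$. Let $\bar Q$ bound $\|Q\|$ near $K$, and put $C_\zeta=2+2(2\bar Q/\zeta)^{1/2}$. We require $C_\zeta\chi\le\zeta^2$ and $16C_1^2\delta\le1$.

Cut the sweeps at times $0=t_0<t_1<\cdots$ into pieces of duration $\zeta_i\in[\zeta,2\zeta]$, followed by a remainder of duration less than $\zeta$. We prove by induction that

$$q_i:=q(y_{t_i},\xi_{t_i})\ge0,\qquad x_{t_i}\le2C_1\delta,\qquad x_{t_i}^*\le C_\zeta x_{t_i}.\tag{4.15}$$

This holds for $i=0$ by (b). Assume it at $t_i$. As long as $x_t\le2x_{t_i}$ in the following piece or remainder, (4.12) and (4.13) give

$$\sum\|u_t\|\le C\zeta^2x_{t_i},\qquad\|y_t-y_{t_i}\|\le C\zeta^2,\qquad\|\xi_t-\xi_{t_i}\|\le C\zeta x_{t_i}.\tag{4.16}$$

For small $\zeta$, induction on $t$ shows that (4.16) and $x_{t_i}/2\le x_t\le2x_{t_i}$ hold up to the end of that piece or remainder. At the end of a full piece,

$$\xi_{t_{i+1}}=\big(I+\zeta_iDV(y_{t_i})\big)\xi_{t_i}+O(\zeta^2x_{t_i}).$$

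By (4.8) and the Lipschitz continuity of $Q$,

$$q_{i+1}\ge(1+2\gamma\zeta_i)q_i+(\zeta_i-C\zeta^2)x_{t_i}^2\ge\exp(\gamma\zeta_i)q_i+\tfrac\zeta2x_{t_i}^2.\tag{4.17}$$

This proves the first part of (4.15) at $t_{i+1}$. The second follows from (4.14) and $x_{t_{i+1}}\le4C_1\delta$. The third follows because $\frac\zeta2x_{t_l}^2\le q_{i+1}\le\bar Qx_{t_{i+1}}^2$ for every $l\le i$.

Iterating (4.17) yields, with $\kappa=\gamma/2$,

$$x_0\le CC_\zeta\,x_T\exp\Big(-\kappa\sum_kh_kN_k\Big).\tag{4.18}$$

If there is no full piece, (4.18) follows directly from $x_0\le2x_T$.

*Step 4: the last iterate.* Apply the first inequality of (4.14) at the last cut, and then use (4.16) and Taylor's formula. For small $\zeta$ and $\delta$ this gives

$$x_T\le C\|V(y_T)-V(y_T')\|.$$

By (3.2), the smooth map

$$\phi(y,R,\lambda)=V(y)+G(y)^{-1}E(y)^*g(\Psi(y,R),\lambda)$$

vanishes when $R=0$. Hence $\phi=\phi_1(y,R,\lambda)R$ with $\phi_1$ smooth. Since $R=h(\sigma(y)+e-\Lambda)$, the values of $\phi$ at the ends of the two paths differ by at most

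$$C(h_{k_1}x_T+\alpha_{k_1}+z_{k_1})\le Ch_Kx_T^*\le C\zeta^2x_T.$$

By (c), $x_T\le C\varepsilon+C\zeta^2x_T$, and so $x_T\le C\varepsilon$. Inserting this into (4.18) completes the proof. ∎

**Proposition 4.9.** *There is $\delta_K>0$ with the following property. Under Assumption 4.1 and either (R1) or (R2), only a null set of starts can generate a run such that*

$$h_k\le h_K\quad\text{and}\quad\operatorname{dist}(y^{k,j},K)\le\delta_K\qquad\text{for all large }k\text{ and all }j.\tag{4.19}$$

*Proof.* By Lemma 4.7, each point of $K$ has a bi-Lipschitz coordinate box in $\mathcal Y$ whose first coordinate direction has $q>0$. Shrink the box so that its diameter is at most $\delta$, and so that $q(y,y-y')\ge0$ whenever $y,y'$ differ only in the first coordinate. Finitely many boxes cover the closed $\delta_K$-neighborhood of $K$ in $\mathcal Y$, for some $\delta_K\le\delta$.

By Lemma 4.6, we may restrict attention to runs that, from some $k_0\ge1$ on, satisfy (4.19) and have no two consecutive short loops. Fix $k_0$, $\rho_{k_0}$, and a box containing $y^{k_0,0}$. There are countably many such choices. Let $\mathcal Z$ be the set of states $(y,R,\Lambda)$ of these runs at the beginning of loop $k_0$. By Lemma 4.5, it suffices to show that $\mathcal Z$ is null.

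Fix $k_1>k_0$ and a schedule followed by one of these runs. Any run with this schedule has $\epsilon_{k_1}\le\hat\epsilon$, where

$$\hat\epsilon=\bar\epsilon\prod_{k=k_0}^{k_1-1}\frac{\beta_k}{\rho_k}\quad\text{under (R1)},\qquad\hat\epsilon=\bar\epsilon\quad\text{under (R2)}.$$

Consider all states over the box whose path with this schedule is admissible, stays within $\delta_K$ of $K$, and ends with gradient norm at most $c_0\hat\epsilon$. These are closed conditions, so the set is measurable. Its coordinates $(R,\Lambda)$ lie in a fixed bounded set.

Proposition 4.8 bounds the diameter of its intersection with each line in the first coordinate direction. By Fubini's theorem, its measure is at most $C\hat\epsilon\exp(-\kappa\sum_kh_kN_k)$.

We now sum over schedules. There are at most $2^{k_1-k_0}$ penalty sequences. For each of them, $N_k$ is a positive multiple of $m_k$, and

$$\sum_{l\ge1}\exp(-\kappa h_km_kl)\le\frac{\rho_k}{\kappa m_k}.$$

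Under (R1), the factors $\rho_k$ cancel against $\hat\epsilon$, except for $\rho_{k_1}\le\rho_{k_0}\mu^{k_1-k_0}$. Under (R2), $\rho_k/m_k\le\beta_k$. In either case the outer measure of $\mathcal Z$ is at most

$$C\rho_{k_0}\prod_{k=k_0}^{k_1-1}\frac{2\mu\beta_k}{\kappa}.$$

This tends to zero as $k_1\to\infty$. ∎

### 4.4. Second-order criticality

It remains to show that all inner iterates eventually stay near one component of $\mathcal C$ or, under (R3), near one point.

**Lemma 4.10.** *Under Assumption 4.1, for each $\delta>0$ there is $\rho_\delta$ with the following property. If $\rho_0\ge\rho_\delta$, then for every run there is a component $K$ of $\mathcal C$ such that $\operatorname{dist}(y^{k,j},K)\le\delta$ for all large $k$ and all $j$.*

*Proof.* Shrink $\delta$ so that distinct components are more than $4\delta$ apart. By compactness, (3.3), and $\|R\|\le Ch$, we can choose $\rho_\delta\ge1/\bar h$ and $c_\delta>0$ such that, in loops $k\ge1$, we have $\|g\|\ge c_\delta$ whenever $\operatorname{dist}(y,\mathcal C)\ge\delta/2$. We may also arrange that $\|\Delta\|\le\delta$.

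Between loops $k$ and $k+1$, the augmented Lagrangian increases by

$$\tfrac12(\rho_k+\rho_{k+1})\|R(W^{k+1})\|^2\le2\mu M\|R(W^{k+1})\|.$$

These increases are summable by Theorem 4.2. Since the values are bounded below, the decrease within loop $k$ tends to zero.

By Theorem 4.2, every late loop starts at distance less than $\delta/2$ from some component $K$. Suppose that it leaves the $\delta$-neighborhood of $K$. Then its sweeps ending at distance between $\delta/2$ and $2\delta$ from $K$ have total length at least $\delta/2$. By (3.6) and Lemma 4.4, each of them decreases the value by at least $c\,c_\delta\|\Delta\|$. This is impossible for large $k$. Hence the loop stays within $\delta$ of $K$, and the next loop starts near the same component. ∎

**Lemma 4.11.** *Under Assumption 4.1 and (R3), the sequence $y_t$ of all inner iterates of any run has finite length.*

*Proof.* We consider only large $k$, and constants may depend on the run. For a sweep $t$ starting from iterate $(k,j)$, put $h=h_k$, $f_t=\|\operatorname{grad}F(y_t)\|$, and $v_t=\theta_0^j+h$. Lemma 4.3 gives $\langle\operatorname{grad}F,V\rangle\le-c\|\operatorname{grad}F\|^2$. By (4.3), (4.5), Taylor's formula, and Young's inequality,

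$$\|y_{t+1}-y_t\|\le Ch(f_t+v_t),\qquad F(y_{t+1})\le F(y_t)-chf_t^2+C_2hv_t^2.\tag{4.20}$$

We first bound the duration of a loop. From its first test on, we have $j\ge\rho_k$ and hence $v_t\le Ch$. At a failed test, Lemma 4.4 and $h=o(\epsilon_k)$ give $f_t\ge c\epsilon_k$.

The next $\lceil\rho_k\rceil$ sweeps occur before the following test, and they satisfy $f_{t+1}\ge(1-Ch)f_t-Ch^2$. Thus $f_t\ge c\epsilon_k$ throughout them, and (3.3) gives $\|g\|\ge c\epsilon_k$. By (3.6) and (4.6), they decrease $L_{\rho_k}$ by at least $c\epsilon_k^2$ in total. So at most $C\epsilon_k^{-2}$ tests fail, and

$$h_kN_k\le C(k+2)\rho_k^{1/2}\le C\rho_k^{3/4}.\tag{4.21}$$

It follows that the sums over loop $k$ satisfy $\sum hv_t\le Ch_k^{1/4}$ and $\sum hv_t^2\le Ch_k$.

Let $b_t$ be the sum of $2C_2hv_i^2$ over all sweeps $i\ge t$. Then $b_t\le Ch_k$, since $h_k$ is geometric. By (4.20), $F(y_t)+b_t$ decreases strictly to a limit $F_\infty$. Hence $\mathcal E_t:=F(y_t)+b_t-F_\infty$ is positive, and $\mathcal E_t-\mathcal E_{t+1}\ge chf_t^2$.

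The Łojasiewicz inequality [18] states that, near each $\bar y$, the analytic function $F$ satisfies $|F-F(\bar y)|^a\le C\|\operatorname{grad}F\|$ for some $a\in(0,1)$. The exponent may be increased. By compactness of the set of accumulation points, there is $a\in(3/4,1)$ such that $\mathcal E_t^a\le C(f_t+h^a)$ for large $t$. Concavity now gives

$$\mathcal E_t^{1-a}-\mathcal E_{t+1}^{1-a}\ge\frac{chf_t^2}{f_t+h^a}\ge ch(f_t-h^a).$$

By (4.21), $\sum_th^{1+a}\le C\sum_k\rho_k^{3/4-a}<\infty$. Hence $\sum_thf_t<\infty$, and the first inequality of (4.20) proves the assertion. ∎

We can now prove the main theorem.

**Theorem 4.12.** *Suppose that Assumption 4.1 holds, and let $(W^k,\Lambda^k)$ be generated by Algorithms 3.1 and 3.2.*

(i) *Let the data be arbitrary and let (R3) hold. For every start, $\sum_k\|W^{k+1}-W^k\|<\infty$ and $(W^k,\Lambda^k)$ converges. For almost every start, the limit of $(H^k,Z^k,P^k)$ is a second-order critical point of (2.1).*

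(ii) *Suppose that the index is constant on each connected component of $\mathcal C$. There is $\bar\rho$, depending only on the data and on $\bar\epsilon,s,\mu,M$, such that the following holds whenever $\rho_0\ge\bar\rho$ and (R1) or (R2) is used. For almost every start, every accumulation point of $(H^k,Z^k,P^k)$ is a second-order critical point of (2.1).*

(iii) *Fix all data except $S$. For almost every symmetric $S$, the index condition of (ii) holds. For such $S$, in the setting of (i) or (ii) and for almost every start, the sequence $(Z^k,P^k(P^k)^T)$ converges, and every accumulation point of $(H^k,Z^k,P^k)$ is a local minimizer of (2.1), strict modulo its orbit.*

*Proof.* (i) Since $W^k=\Psi(y^{k,0},R(W^k))$, finite length follows from Lemma 4.11 and Theorem 4.2. The multipliers converge by (3.1) and (3.4). The limit is first-order critical by Theorem 4.2.

Apply Proposition 4.9 with $K=\{\bar y\}$ for each strict saddle $\bar y$. By the Lindelöf property, countably many of the open balls with center $\bar y$ and radius $\delta_{\{\bar y\}}$ cover all strict saddles. If the limit is a strict saddle, Lemma 4.11 shows that all inner iterates eventually lie in one of these balls. Since $h_k\to0$, condition (4.19) holds for its center. The start therefore belongs to a countable union of null sets.

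(ii) There are finitely many components. Choose $\delta>0$ smaller than the distances between them, and smaller than $\delta_K$ for every component $K$ of positive index. Let $\bar\rho$ exceed $\rho_\delta$ and all the corresponding $1/h_K$.

By Lemma 4.10, each run eventually stays within $\delta$ of one component. By Theorem 4.2, that component contains all its accumulation points. By Proposition 4.9, it has index zero for almost every start.

(iii) Take $S$ as in Proposition 2.2(ii). Each component then lies in one orbit, which gives the index condition. By the proofs of (i) and (ii), for almost every start all accumulation points lie in a single orbit of index zero. That orbit consists of local minimizers, and $(Z,JJ^T)$ is constant on it. Since $P^k-J^k\to0$, the assertion follows. ∎

**Remark 4.13.** "Almost every start" cannot be replaced by "every start" when a strict saddle exists, because a run started at its KKT pair never moves. Also, the particular matrix $S_b-\nu S_w$ built from a training set need not be generic in the sense of (iii). Part (i) applies to it without any condition on the data, and part (ii) applies whenever the index condition holds.

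## 5. Conclusions

The inexact ALM for the DPRC model always has bounded iterates. Under Assumption 4.1 and the rule (R3), it converges for all data, and the limit is second-order critical for almost every start. Under an index condition and with a large initial penalty, rapidly decreasing tolerances give second-order criticality with the original penalty rule and stopping test.

We have not proved second-order criticality when the test is evaluated after every sweep and the tolerances are arbitrary, nor when the multiplier safeguard becomes active. The results are asymptotic and give no bound on the time needed to leave a saddle.
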